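\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title[Optimal control for the thin film equation]{Optimal control for the thin film equation: Simultaneous limit of regularization and penalty, with sharp rates for the optimal value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control of the thin film equation on an interval or a rectangle, with any positive mobility exponent. The film has to stay above a positive level which is smaller than its minimal initial height. Klein and Prohl approximate the one-dimensional problem by adding $\ve$ to the mobility and penalizing the constraint with weight $1/\gamma$, and they leave open whether both parameters may vanish simultaneously. We show that they may, without any coupling: along subsequences, global minimizers and their adjoint states converge strongly. The optimal values converge with order $\ve+\gamma^{16/35}$ in one dimension and $\ve+\gamma^{4/9}$ in two dimensions. Examples with smooth data show that none of these exponents can be improved.
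\end{abstract}

\maketitle

\section{Introduction}

Let $d\in\{1,2\}$, $\Omega=\prod_{j=1}^d(0,\ell_j)$, and $T,\lambda,\beta>0$. Throughout, $y_0\in H^2(\Omega)$ has vanishing normal derivative, and
\begin{equation}\label{eq:hyp}
0<C_0<\min_{\overline\Omega}y_0 .
\end{equation}
For $0\le\ve\le1$ we consider in $\Omega_T=(0,T)\times\Omega$ the equation
\begin{equation}\label{eq:state}
y_t=-\dv\big([\lambda|y|^\beta+\ve]\nabla\Delta y\big)+f,\qquad y(0)=y_0,\qquad \partial_ny=\partial_n\Delta y=0\ \text{ on }\partial\Omega .
\end{equation}
The case $\ve=0$ is the thin film equation, cf.~\cite{BF}. States belong to $X=L^2(H^4)\cap H^1(L^2)$. Controls belong to the space $U$ of all $f\in L^2(\Omega_T)$ with $\int_\Omega f(t)\dd x=0$ for almost all $t$. For $d=1$ this means precisely that $f=u_x$ with $u\in L^2(H^1_0)$.

\begin{prob}\label{p:orig}
Given $\alpha>0$ and $\tilde y\in L^2(\Omega_T)$, minimize
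\[ J(y,f):=\frac12\int_{\Omega_T}|y-\tilde y|^2\dd x\dd t+\frac\alpha2\int_{\Omega_T}|f|^2\dd x\dd t \]
among all $(y,f)\in X\times U$ which satisfy $y\ge C_0$ and \eqref{eq:state} with $\ve=0$.
\end{prob}

The constraint prevents rupture and keeps the equation away from its degeneracy. This protection is lost when the constraint is replaced by a penalty, which suggests regularizing the mobility as well. For $\gamma>0$ put $P_\gamma(y):=\frac1{2\gamma}\int_{\Omega_T}|(C_0-y)^+|^2\dd x\dd t$. Put $P_0(y):=0$ if $y\ge C_0$, and $P_0(y):=\infty$ otherwise.

\begin{prob}\label{p:reg}
Given $0\le\ve\le1$ and $\gamma\ge0$, minimize $J(y,f)+P_\gamma(y)$ among all $(y,f)\in X\times U$ which satisfy \eqref{eq:state} in the sense of distributions.
\end{prob}

We denote the infimum by $V(\ve,\gamma)$, and a solution always means a global minimizer. Problem~\ref{p:orig} is the case $\ve=\gamma=0$.

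For $d=1$, these problems were introduced by Klein and Prohl \cite{KP}. They obtain solutions when $\beta\ge4$ and $C_0$ is so small that the uncontrolled film stays above $2C_0$. They prove weak convergence of subsequences, first as $\gamma\to0$ for fixed $\ve>0$ \cite[Theorem 5.3]{KP}, and then as $\ve\to0$, where the limit is shown to satisfy the optimality system \cite[Theorem 4.4]{KP}. They give no rate, and they point out that the simultaneous limit is unclear. Later work on the control of thin films, such as \cite{AKKZ,FJPL,TGPP}, concerns other models and controls, and we know of no answer to this question.

Under \eqref{eq:hyp}, for all $\beta>0$ and $d\in\{1,2\}$, we prove the following. Let
\begin{equation}\label{eq:theta}
\theta:=\frac{16}{(4+d)(8-d)},\qquad\text{that is,}\quad \theta=\frac{16}{35}\ \ (d=1),\qquad\theta=\frac49\ \ (d=2).
\end{equation}
\begin{itemize}
\item For small $\gamma$, the penalty alone keeps minimizers above $C_0/2$, even if $\ve=0$. If $(\ve,\gamma)\to(0,0)$ in any manner, a subsequence of solutions converges strongly to a solution of Problem~\ref{p:orig}. The adjoint states converge strongly, and the multipliers converge weakly-$*$ as measures (Theorem~\ref{t:conv}).
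\item For small $\gamma$ we have $|V(\ve,\gamma)-V(0,0)|\le C(\ve+\gamma^\theta)$, and the constraint is violated by at most $C\gamma^{2/(4+d)}$ (Theorem~\ref{t:rate}). This needs neither a second order condition nor an assumption on the contact set. Under an additional quadratic growth condition, which holds for a dense set of data $(\alpha,\tilde y)$, states and controls converge with order $\ve+\gamma^{\theta/2}$ (Theorem~\ref{t:controls}).
\item In the estimate for the values, neither $\gamma^\theta$ nor $\ve$ can be replaced by a term of smaller order (Theorems~\ref{t:sharp} and~\ref{t:sharpeps}).
\end{itemize}
The limiting cases $C_0=0$ and $C_0=\min y_0$ are not treated.

The exponent $\theta$ comes from the final time. Ignoring the constraint during the last $\tau$ units of time can save a cost of order $\tau$. Near a nondegenerate minimum, the film then sinks below $C_0$ by at most $\delta\sim\tau^{1-d/8}$ on a set of diameter $\delta^{1/2}$. The resulting penalty is of order $\tau^{1+1/\theta}/\gamma$, and the two amounts balance for $\tau\sim\gamma^\theta$. Section~\ref{s:ex} makes this rigorous, and sections~\ref{s:reg} and~\ref{s:pen} show that no other behavior is worse.

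The closest work on rates for quadratic penalties is that of Hinterm\"uller, Schiela and Wollner \cite{HSW}, who combine an $L^1$ bound for the multiplier with H\"older bounds for the state. We use their volume argument to estimate the constraint violation. On its own, and even with the regularity of Lemma~\ref{l:reg} below, their approach gives the smaller exponents $14/37$ and $3/10$ for the values. To reach $\theta$, we bound local masses of the multiplier and the sum of the curvatures of the state at its local minima. The use of translates as admissible variations goes back to the regularity theory of obstacle problems, see \cite{Fr}. For improved regularity in other state constrained parabolic problems, see \cite{CV,Da}.

We extend functions on $\Omega$ to $\R^d$ by even reflection, so that they become periodic. By $H^s$ we mean the functions whose extension is locally in $H^s$; this encodes the boundary conditions. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2(\Omega)$ or $L^2(\Omega_T)$, and $\|\cdot\|_s$, $(\cdot,\cdot)_s$ for those of $L^2(\Omega_s)$. Let $X_s$ be the space $X$ over $(0,s)$, with
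\[ \|v\|_{X_s}^2:=\sup_{0\le t\le s}\|v(t)\|_{H^2}^2+\int_0^s\big(\|v_t\|^2+\|v\|_{H^4}^2\big)\dd t, \]
and let $X^0:=\{v\in X:v(0)=0\}$. The spatial mean of $z$ is $\bar z$, and $\B(x,r)$ is an open ball. Generic positive constants are denoted by $C$ (large) and $\kappa$ (small). They never depend on $\ve$ or $\gamma$.

\section{The regularized state equation}\label{s:state}

For positive $y$ we write
\[ m(y):=\lambda y^\beta+\ve,\qquad A(y):=\dv(m(y)\nabla\Delta y),\qquad F(y)=F_\ve(y):=y_t+A(y). \]
Since $d\le2$, the space $W^{1,4}\subset\Con^{0,1/2}$ is an algebra, and
\begin{equation}\label{eq:prod}
\|v\|_{W^{1,4}}\le C\|v\|^{1/4}\|v\|_{H^2}^{3/4},\qquad \|\dv(a\nabla\Delta v)\|\le C\|a\|_{W^{1,4}}\|v\|_{H^4}.
\end{equation}
Hence $X$ embeds compactly into $\Con([0,T];W^{1,4})$. Moreover, uniformly in $0<s\le T$,
\begin{equation}\label{eq:emb}
\|v\|_{\Con^{0,1/8}(\overline{\Omega_s})}\le C\|v\|_{X_s},\qquad\text{and}\qquad
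\sup_{t\le s}\|v(t)\|_{W^{1,4}}\le C\|v\|_s^{1/8}\|v\|_{X_s}^{7/8}\ \text{ if }v(0)=0 .
\end{equation}

\subsection{A priori bounds}

For bounded mobilities in two dimensions, higher order energy estimates are developed in \cite{BB,CGGG}. Our mobility is unbounded, so we keep it as a weight in every term.

\begin{lemma}\label{l:apriori}
Let $0<s\le T$, and let $y\in X_s$ solve \eqref{eq:state} on $(0,s)$ with $y\ge C_0/2$, $f\in U$ and $\|f\|\le K$. Then $\|y\|_{X_s}\le C(K)$, independently of $s$.
\end{lemma}

\begin{proof}
Write $m=m(y)$. We have $m\ge\kappa$ and $|\nabla m|\le Cm|\nabla y|$. The quantities
\[ D:=\int_\Omega m|\nabla\Delta y|^2,\qquad G:=\int_\Omega m|\Delta^2y|^2,\qquad N:=\int_\Omega m|\nabla y|^2|\nabla\Delta y|^2 \]
are finite for almost all $t$. Testing with $-\Delta y$ and using Poincar\'e's inequality gives $\frac12\frac{d}{dt}\|\nabla y\|^2+D\le C\|f\|D^{1/2}$. Thus $\sup_t\|\nabla y\|^2+\int_0^sD\le C$. Testing with $\Delta^2y$ gives
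\begin{equation}\label{eq:second}
\tfrac{d}{dt}\|\Delta y\|^2+G\le C(N+\|f\|^2).
\end{equation}
For $w=\Delta y$, integration by parts yields
\[ \int_\Omega m|\nabla^2w|^2=G+\int_\Omega\big(\Delta w\,\nabla m\cdot\nabla w-\nabla m\cdot\nabla^2w\nabla w\big), \]
so the left-hand side is at most $C(G+N)$. Therefore $g:=m^{1/2}\nabla\Delta y$ satisfies $\|g\|^2=D$ and $\|g\|_{H^1}^2\le C(D+G+N)$. By Ladyzhenskaya's inequality,
\[ N\le\|\nabla y\|_{L^4}^2\|g\|_{L^4}^2\le C\|\Delta y\|D^{1/2}(D+G+N)^{1/2}. \]
Hence $N\le\sigma G+C(\sigma)D(1+\|\Delta y\|^2)$ for each $\sigma>0$. Now \eqref{eq:second} and Gronwall's lemma bound $\sup_t\|\Delta y\|^2+\int_0^sG$. Since mass is conserved, $y$ is bounded in $L^\infty(H^2)\cap L^2(H^4)$. The equation and \eqref{eq:prod} then bound $y_t$.
\end{proof}

\subsection{Linearization}

Let $\K_R:=\{y\in X:\|y\|_X\le R,\ y\ge C_0/2\}$. By \eqref{eq:prod}, $F$ is a smooth map from the positive functions in $X$ to $L^2(\Omega_T)$. On the convex set $\K_R$ it is Lipschitz and weakly sequentially continuous. Its derivative is $L=\partial_t+B$, where
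\begin{gather*}
Bv=\dv\big(m(y)\nabla\Delta v+m'(y)v\nabla\Delta y\big),\qquad
B^*z=\Delta\dv(m(y)\nabla z)-m'(y)\nabla\Delta y\cdot\nabla z,\\
A''(y)[v,v]=\dv\big(2m'(y)v\nabla\Delta v+m''(y)v^2\nabla\Delta y\big).
\end{gather*}

\begin{lemma}\label{l:lin}
Let $y,w\in\K_R$ and $0<s\le T$. With $C=C(R)$, the following hold.
\begin{enumerate}
\item $L:X^0\to L^2(\Omega_T)$ is an isomorphism, and $\|v\|_{X_s}\le C\|Lv\|_s$ for $v\in X^0$. For each $g\in L^2(\Omega_T)$ there is $z\in X$ with $-z_t+B^*z=g$ and $z(T)=0$.
\item If $w(0)=y(0)$, then $\|w-y\|_{X_s}\le C\|F(w)-F(y)\|_s$.
\item $\|A''(y)[v,v]\|_s\le C\|v\|_s^{1/8}\|v\|_{X_s}^{15/8}$ for $v\in X^0$.
\item If $F(y)_t\in L^2(\Omega_T)$, and $\eta\in\Con^\infty([0,T])$ vanishes near $0$, then $\eta y_t\in X^0$ and $L(\eta y_t)=\eta F(y)_t+\eta'y_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider operators $v\mapsto v_t+a\Delta^2v+E(t)v$ with $\kappa\le a\le C$ and
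\[ \|E(t)v\|\le C\|v\|_{H^2}^{1/4}\|v\|_{H^4}^{3/4}+k(t)\|v\|_{H^2},\qquad \|k\|_{L^2(0,T)}\le C . \]
Testing with $v+\Delta^2v$ and using the inequalities of Young and Gronwall, we bound $\|v\|_{X_s}$ by the $L^2(\Omega_s)$-norm of the image, for all $v\in X^0$. The method of continuity, started at $\partial_t+\Delta^2$, shows that such an operator is an isomorphism from $X^0$ onto $L^2(\Omega_T)$.

By \eqref{eq:prod}, $L$ is of this type with $k=C(1+\|y\|_{H^4})$. So is $-\partial_t+B^*$ after reversing time, by Leibniz' rule and the estimate
\[ \|\nabla^2m(y)\|_{L^\infty}+\|\nabla^3m(y)\|_{L^4}\le C\|m(y)\|_{H^4}\le C(1+\|y\|_{H^4}). \]
This proves (1). With $v=w-y$ and $b=\int_0^1m'(y+\sigma v)\dd\sigma$ we have
\[ F(w)-F(y)=v_t+\dv\big(m(w)\nabla\Delta v+bv\nabla\Delta y\big), \]
which is again of this type, and (2) follows. Claim (3) follows from \eqref{eq:prod} and \eqref{eq:emb}. For (4), apply the last identity to $y$ and $y(\cdot-h)$. It shows that $\eta\,(y-y(\cdot-h))/h$ is bounded in $X$, and we let $h\to0$.
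\end{proof}

\section{Analysis of the optimization problem with both parameters}\label{s:opt}

Let $\A:=\{y\in X:y(0)=y_0,\ \bar y(t)=\bar y_0\text{ for all }t\}$. Every positive $y\in\A$ is the state of the control $F(y)\in U$. We therefore take the state as the unknown, and put
\[ I_\ve(y):=J(y,F_\ve(y)),\qquad\Phi:=I_\ve+P_\gamma . \]
Since $F_\ve(y)=F_0(y)+\ve\Delta^2y$, we have
\begin{equation}\label{eq:eps}
I_\ve(y)-I_0(y)=\alpha\ve\,(F_0(y),\Delta^2y)+\tfrac{\alpha}2\ve^2\|\Delta^2y\|^2 .
\end{equation}
On $\K_R$, this function and its Lipschitz constant are bounded by $C(R)\ve$. By \eqref{eq:hyp}, for small $t_1>0$ the function $\hat y(t):=e^{-\min(t,t_1)\Delta^2}y_0$ lies in $\A$ and satisfies $\hat y\ge C_0+\rho$ for some $\rho>0$.

\begin{lemma}\label{l:barrier}
There are $\gamma_0,R>0$ and $0<t_0\le T/4$ with the following property. For $0\le\ve\le1$ and $0\le\gamma\le\gamma_0$, Problem~\ref{p:reg} has a solution, and every solution satisfies $y\in\K_R$ and $y>C_0$ on $[0,3t_0]\times\overline\Omega$.
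\end{lemma}

\begin{proof}
Let $(y,f)$ satisfy \eqref{eq:state} and have cost at most $\Lambda:=1+\max_{0\le\ve\le1}I_\ve(\hat y)$. Then $\|f\|^2\le2\Lambda/\alpha$. Suppose that $y$ reaches the value $C_0/2$, for the first time at $(s,x)$. Then $\gamma>0$. Lemma~\ref{l:apriori} and \eqref{eq:emb} give a uniform H\"older bound on $\overline{\Omega_s}$. As $y_0>C_0$, it follows that $s\ge\kappa$, and that $y\le\frac34C_0$ on a subset of $\Omega_s$ of measure at least $\kappa$. Thus $\Lambda\ge P_\gamma(y)\ge\kappa/\gamma$, which is false if $\gamma_0$ is small.

Hence $y>C_0/2$ everywhere. Lemma~\ref{l:apriori} provides $R$, and the H\"older bound provides $t_0$. A minimizing sequence eventually lies in the weakly compact set $\A\cap\K_R$, on which $\Phi$ is weakly lower semicontinuous. So a solution exists.
\end{proof}

From now on, $0\le\gamma\le\gamma_0$. Lemma~\ref{l:barrier} and \eqref{eq:eps} imply
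\begin{equation}\label{eq:Veps}
|V(\ve,\gamma)-V(0,\gamma)|\le C\ve,\qquad V(0,\gamma)\le V(0,0).
\end{equation}

\begin{lemma}\label{l:kkt}
Let $(y,f)$ solve Problem~\ref{p:reg}. There are $z\in L^2(\Omega_T)$ and a measure $\mu\ge0$ on $\overline{\Omega_T}$ such that
\begin{subequations}\label{eq:kkt}
\begin{gather}
(y-\tilde y,\varphi)+(z,L\varphi)=\langle\mu,\varphi\rangle\qquad\forall\varphi\in X^0,\label{eq:kkta}\\
\alpha f=z-\bar z,\label{eq:kktb}\\
\mu=\gamma^{-1}(C_0-y)^+\ \text{ if }\gamma>0,\qquad\supp\mu\subset\{y=C_0\}\ \text{ if }\gamma=0.\label{eq:kktc}
\end{gather}
\end{subequations}
Every such pair satisfies $\mu(\overline{\Omega_T})\le C$.
\end{lemma}

For $d=1$ and $\gamma=0$, this is the optimality system of \cite{KP}, with the opposite sign of $\mu$. Indeed, \eqref{eq:kktb} reads $\alpha u_{xx}=z_x$, and \eqref{eq:kkta} contains the terminal and boundary conditions for $z$ in weak form.

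\begin{proof}
There is $\mu\ge0$ satisfying \eqref{eq:kktc} such that $I_\ve'(y)\varphi=\langle\mu,\varphi\rangle$ for all $\varphi\in X^0$ with $\bar\varphi=0$. For $\gamma>0$ this is the Euler--Lagrange equation. For $\gamma=0$, $y$ minimizes the linear functional $I_\ve'(y)$ over $\{w\in\A:w\ge C_0\}$, and $\hat y-C_0$ is an interior point of the positive cone of $\Con(\overline{\Omega_T})$. So the multiplier rule for convex problems with a Slater point \cite[Section 8.3]{Lu} applies.

Define $z$ by \eqref{eq:kkta}, using Lemma~\ref{l:lin}(1). Then $(z-\alpha f,L\varphi)=0$ whenever $\bar\varphi=0$. Since $\overline{L\varphi}=\bar\varphi_t$, these functions $L\varphi$ fill $U$, and \eqref{eq:kktb} follows. Finally, $\varphi=\hat y-y$ has mean zero, and $\varphi\ge\rho$ on $\supp\mu$. Hence $\rho\,\mu(\overline{\Omega_T})\le(y-\tilde y,\varphi)+\alpha(f,L\varphi)\le C$.
\end{proof}

\begin{lemma}\label{l:growth}
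Let $(y,f)$ solve Problem~\ref{p:reg}, and let $w\in\A\cap\K_{R'}$. With constants depending on $R'$,
\[ \Phi(w)\ge\Phi(y)+\kappa\|w-y\|_X^2-C\|w-y\|^2 . \]
\end{lemma}

\begin{proof}
Put $v=w-y$. Minimality and the convexity of $P_\gamma$ give $I_\ve'(y)v+P_\gamma(w)-P_\gamma(y)\ge0$. Moreover,
\[ I_\ve(w)-I_\ve(y)-I_\ve'(y)v=\tfrac12\|v\|^2+\tfrac\alpha2\|F(w)-F(y)\|^2+\alpha\big(f,F(w)-F(y)-Lv\big). \]
By Taylor's formula and Lemma~\ref{l:lin}(2),(3), the right-hand side is at least $\kappa\|v\|_X^2-C\|v\|^{1/8}\|v\|_X^{15/8}$. Young's inequality finishes the proof.
\end{proof}

Our first main result settles the simultaneous limit.

\begin{thm}\label{t:conv}
Assume \eqref{eq:hyp}, and let $(\ve_n,\gamma_n)\in[0,1]\times[0,\gamma_0]$ tend to $(0,0)$. Let $(y_n,f_n)$ be corresponding solutions of Problem~\ref{p:reg}, and let $(z_n,\mu_n)$ be as in Lemma~\ref{l:kkt}. Along a subsequence,
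\[ y_n\to y^*\text{ in }X,\qquad f_n\to f^*\text{ and }z_n\to z^*\text{ in }L^2(\Omega_T),\qquad\mu_n\overset{*}{\rightharpoonup}\mu^*\text{ in }\Con(\overline{\Omega_T})^* . \]
The pair $(y^*,f^*)$ solves Problem~\ref{p:orig}, and the limits satisfy \eqref{eq:kkt} with $\ve=\gamma=0$. Moreover, $V(\ve_n,\gamma_n)\to V(0,0)$.
\end{thm}

\begin{proof}
{\em Step 1:} By Lemma~\ref{l:barrier}, a subsequence of $y_n$ converges weakly in $X$ and uniformly to some $y^*\in\A\cap\K_R$. Then $f_n\rightharpoonup f^*:=F_0(y^*)$. The penalties are bounded, so $y^*\ge C_0$. By \eqref{eq:Veps},
\[ V(0,0)\le J(y^*,f^*)\le\liminf J(y_n,f_n)\le\limsup V(\ve_n,\gamma_n)\le V(0,0). \]
Thus $(y^*,f^*)$ is optimal and $\|f_n\|\to\|f^*\|$, so that $f_n\to f^*$ strongly. The argument applies to every subsequence, so the values converge along the whole sequence. Lemma~\ref{l:lin}(2) gives $\|y_n-y^*\|_X\le C(\|f_n-f^*\|+\ve_n)\to0$.

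{\em Step 2:} By Lemma~\ref{l:kkt}, a further subsequence of $\mu_n$ converges weakly-$*$ to a measure $\mu^*\ge0$. Since $\supp\mu_n\subset\{y_n\le C_0\}$, we have $\supp\mu^*\subset\{y^*=C_0\}$. The embedding $X\subset\Con(\overline{\Omega_T})$ is compact, so $\mu_n\to\mu^*$ strongly in $(X^0)^*$. The isomorphisms $F_{\ve_n}'(y_n)$ converge in operator norm to the isomorphism $F_0'(y^*)$. Hence \eqref{eq:kkta} shows that $z_n$ converges in $L^2(\Omega_T)$, and \eqref{eq:kkta}, \eqref{eq:kktb} pass to the limit.
\end{proof}

\section{Regularity of optimal pairs}\label{s:reg}

In this section, $(y,f)$ solves Problem~\ref{p:reg}. Put $p(t):=\frac1{2\gamma}\|(C_0-y(t))^+\|^2$, with $p:=0$ if $\gamma=0$.

\subsection{Regularity of the state}

Choose $t_*\in(0,t_0)$ with $\|y(t_*)\|_{H^4}\le C$. We compare $y$ with the trajectory which pauses at $t_*$ for a time $h$:
\begin{equation}\label{eq:delay}
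y^h(t):=\begin{cases}y(t),&0\le t\le t_*,\\ y(t_*),&t_*\le t\le t_*+h,\\ y(t-h),&t_*+h\le t\le T+h.\end{cases}
\end{equation}

\begin{lemma}\label{l:delay}
For $0<h\le T-3t_0$,
\[ \|y^h-y\|_X^2+\int_{T-h}^T\big(\|f\|^2+p\big)\dd t\le Ch . \]
\end{lemma}

\begin{proof}
The restriction of $y^h$ to $[0,T]$ lies in $\A\cap\K_{R'}$ for a fixed $R'$, and $\|y^h-y\|\le h\|y_t\|$. So the tracking term changes by at most $Ch$. During the pause, the control is $A(y(t_*))$ and the penalty vanishes. The control cost and the penalty of $y$ on $(T-h,T)$ drop out. Hence
\[ \Phi(y^h)\le\Phi(y)+Ch-\int_{T-h}^T\big(\tfrac\alpha2\|f\|^2+p\big)\dd t . \]
Now apply Lemma~\ref{l:growth} with $w=y^h$.
\end{proof}

The next lemma applies in particular to $w=y$.

\begin{lemma}\label{l:reg}
Let $\|w\|_X\le K$ and $\|w^h-w\|_X^2\le Kh$ for $0<h\le t_0$, where $w^h$ is formed as in \eqref{eq:delay}. Then, for $3t_0\le t\le T$ and $0<h\le t_0$,
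\[ \|w(t)\|_{H^{15/4}}\le C(K),\qquad\|w(t)-w(t-h)\|_{L^\infty}\le C(K)h^{1-d/8}. \]
\end{lemma}

\begin{proof}
On $[t-h,t]$, the function $v:=w-w^h$ equals $w-w(\cdot-h)$. The averages $a_h:=\frac1h\int_{t-h}^tw$ satisfy $a_h-a_{2h}=\frac1{2h}\int_{t-h}^tv$. This difference is $O(1)$ in $H^4$ and $O(h^{1/2})$ in $H^2$, hence $O(h^{1/16})$ in $H^{15/4}$. Since $a_{t_0}$ is bounded in $H^4$ and $a_h\to w(t)$ in $H^2$, summation over $h=2^{-j}t_0$ gives the first claim.

Next, $v(t)-v(t-h)=\int_{t-h}^tv_t$ is $O(h)$ in $L^2$ and $O(h^{1/2})$ in $H^2$. By Agmon's inequality $\|\cdot\|_{L^\infty}\le C\|\cdot\|^{1-d/4}\|\cdot\|_{H^2}^{d/4}$, it is $O(h^{1-d/8})$ in $L^\infty$. For $q_h:=(w(t)-w(t-h))/h$ we have $q_h-q_{2h}=(v(t)-v(t-h))/(2h)$, so that $\|q_h-q_{2h}\|_{L^\infty}\le Ch^{-d/8}$. As in Marchaud's inequality, we sum over $h,2h,4h,\dots$ until the step exceeds $t_0$. This gives $\|q_h\|_{L^\infty}\le Ch^{-d/8}$.
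\end{proof}

\subsection{Bounds for the multiplier}

Let $\gamma>0$ and $\mu=\gamma^{-1}(C_0-y)^+$. We divide $[3t_0,T)$ into the intervals
\[ W_\sigma:=[T-2\sigma,T-\sigma),\qquad\sigma\in\Sigma:=\{2^{-j}(T-3t_0):j\ge1\}. \]
By Lemma~\ref{l:lin}(1), the function $z$ in \eqref{eq:kkta} is the solution in $X$ of $-z_t+B^*z=\mu-y+\tilde y$, $z(T)=0$. Since $B^*$ annihilates constants, \eqref{eq:kktb} shows that $f\in X$ and
\begin{equation}\label{eq:adj}
\mu=-\alpha f_t+\alpha B^*f+y-\tilde y+\zeta(t),\qquad\zeta:=-\bar z_t .
\end{equation}

\begin{lemma}\label{l:ft}
For $\sigma\in\Sigma$ we have $\int_{W_\sigma}\|f_t\|^2\dd t\le C/\sigma$ and $\sup_{W_\sigma}\|f\|\le C$.
\end{lemma}

\begin{proof}
{\em Step 1:} Fix a smooth function $\eta$ which vanishes near $0$ and equals $1$ on $[t_0,T]$. Put $q:=y_t$, $w:=\eta q$ and $v:=\eta^2q$. By Lemma~\ref{l:lin}(4), $v,w\in X^0$, and
\[ (f_t,Lv)_s=\|Lw\|_s^2-\|\eta'q\|_s^2 . \]
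Away from $t=0$ we have $y\in H^1(H^4)$. There, as operators from $H^4$ to $L^2$, $B^*$ is bounded in $t$, and $B$ is of class $H^1$ in $t$ with derivative $A''(y)[q,\cdot]$. Mollifying $f$ and $v$ in time, we obtain for almost all $s\in(t_0,T)$
\[ (f(s),Bq(s))=(f_t,Bv)_s+(f,A''(y)[w,w])_s+(B^*f,v_t)_s . \]
Furthermore, $p'=-(\mu,q)$ and $\mu_tv=-\gamma^{-1}\mathbf 1_{\{y<C_0\}}w^2\le0$. Integration by parts gives $-(\mu,v_t)_s\le p'(s)$.

We test \eqref{eq:adj} on $\Omega_s$ with $-v_t$. This function has mean zero, so $\zeta$ drops out. The three preceding relations yield
\[ \alpha\|Lw\|_s^2\le\alpha\|\eta'q\|_s^2-\alpha(f,A''(y)[w,w])_s+(y-\tilde y,v_t)_s+\alpha(f(s),Bq(s))+p'(s). \]
Since $\|w\|_s\le C$, Lemma~\ref{l:lin}(3) bounds the first three terms on the right by $C(1+\|w\|_{X_s}^{15/8})$. By Lemma~\ref{l:lin}(1), they can be absorbed up to a constant. On $(t_0,s)$ we have $f_t=Lw$ and $Bq=Lw-w_t$. With $e:=\|f_t\|^2+\|Bq\|^2$, we arrive at
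\begin{equation}\label{eq:cacc}
\kappa\int_{t_0}^se\dd t\le C+p'(s)+\alpha\|f(s)\|\,e(s)^{1/2}.
\end{equation}

{\em Step 2:} Take a smooth nonincreasing function $\chi$ with $\chi=1$ for $t\le T-\sigma$, $\chi=0$ near $T$, and $|\chi'|^2+|\chi''|\le C\sigma^{-2}$. Multiply \eqref{eq:cacc} by $-(\chi^2)'(s)\ge0$ and integrate:
\[ \kappa\int_{t_0}^T\chi^2e\le C+\int_{t_0}^T(\chi^2)''p+2\alpha\int_{t_0}^T|\chi'|\,\|f\|\,\chi e^{1/2}. \]
By Young's inequality and Lemma~\ref{l:delay},
\[ \int_{t_0}^T\chi^2e\le C+\frac C{\sigma^2}\int_{T-\sigma}^T\big(p+\|f\|^2\big)\le\frac C\sigma . \]
Finally, $\sup_{W_\sigma}\|f\|^2\le\frac2\sigma\int_{W_\sigma}\|f\|^2+2\sigma\int_{W_\sigma}\|f_t\|^2\le C$.
\end{proof}

Let $r_0:=\frac1{10}\min_j\ell_j$. For $0<r\le r_0$, divide the $j$-th edge of $\Omega$ into $\lceil\ell_j/r\rceil$ equal parts. This partitions $\Omega$ into boxes $Q$ with sides between $r/2$ and $r$. For $g\ge0$ define
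\[ [g]_r:=\Big(\sum_Q\Big(\int_Qg\dd x\Big)^2\Big)^{1/2}. \]

\begin{lemma}\label{l:mass}
For $\sigma\in\Sigma$ and $r=r_0(\sigma/T)^{1/4}$ we have $\int_{W_\sigma}[\mu(t)]_r^2\dd t\le C\sigma^{d/4-1}$.
\end{lemma}

\begin{proof}
For almost every $t\in W_\sigma$ and all $\psi\in H^4$, Lemma~\ref{l:ft} and \eqref{eq:prod} give
\[ |(B^*f,\psi)|\le C\big(\|\psi\|_{H^4}+\|y\|_{H^4}\|\psi\|_{H^2}\big). \]
First test \eqref{eq:adj} with $\psi=y(t)-C_0$. Then $(\mu,\psi)\le0$ and $\bar\psi=\bar y_0-C_0>0$, and we find
\[ \zeta(t)\le C\big(\|f_t\|+\|y\|_{H^4}+\|\tilde y\|\big). \]
Next choose smooth cut-off functions $\psi_Q\in H^4$ with $\psi_Q\ge\mathbf 1_Q$ and $|\nabla^k\psi_Q|\le Cr^{-k}$ for $0\le k\le4$, which vanish at all points of $\Omega$ farther than $r$ from $Q$. If $c_Q\ge0$ and $\sum c_Q^2=1$, then $\psi=\sum c_Q\psi_Q\ge0$ satisfies $\|\psi\|_{H^k}\le Cr^{d/2-k}$. Since $\mu\ge0$, we have $\sum c_Q\int_Q\mu\le(\mu,\psi)$. Test \eqref{eq:adj} with $\psi$ and maximize over $(c_Q)$:
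\[ [\mu(t)]_r\le Cr^{d/2}\big(\|f_t\|+\|\tilde y\|+r^{-2}\|y\|_{H^4}+r^{-4}\big). \]
It remains to square, to integrate over $W_\sigma$, and to use Lemma~\ref{l:ft}.
\end{proof}

\section{Order of the penalty approximation}\label{s:pen}

We have to estimate the penalty by the local masses of $\mu$. A peak of given mass can be high only if it is strongly curved. The next lemma uses the fact that a smooth function cannot have many strongly curved peaks.

\begin{lemma}\label{l:peaks}
Let $\|w\|_{H^{15/4}}\le K$, $0<r\le r_0$, and $M:=[w^+]_r$. Then
\[ \|w^+\|^2\le C(K)\begin{cases}M^{5/3}+r^{-1}M^2,&d=1,\\ M^{3/2}+r^{-1}M^{5/3}+r^{-2}M^2,&d=2.\end{cases} \]
\end{lemma}

\begin{proof}
Note that $w$ is bounded in $\Con^{2,1/2}$. We repeatedly use the following fact. If $|g''|\le k$ on $[-r,r]$ and $g(0)\ge\delta>0$, then
\begin{equation}\label{eq:line}
g\ge\delta/2\ \text{ on a subinterval of length }\min\{r,(\delta/k)^{1/2}\}.
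\end{equation}
This is Taylor's formula on the side of $0$ where $g'(0)t\ge0$.

{\em Step 1:} We select peaks. For each box on which $w^+\not\equiv0$, choose a maximum point $\xi_i$ of $w$ on its closure, and put $\delta_i:=w(\xi_i)$. Then
\begin{equation}\label{eq:cs}
\|w^+\|^2\le M\Big(\sum_i\delta_i^2\Big)^{1/2}.
\end{equation}
The points can be split into a bounded number of families with mutual distances at least $6r$, and it suffices to bound $\sum\delta_i^2$ over one family. It has at most $Cr^{-d}$ members, and the masses $a_i:=\int_{\B(\xi_i,3r)}w^+$ satisfy $\sum a_i^2\le CM^2$.

Call $i$ {\em long} if the component of $\{w>\delta_i/2\}\subset\R^d$ which contains $\xi_i$ is not contained in $\B(\xi_i,r)$. Otherwise call $i$ {\em short}. For short $i$, this component contains a local maximum point $x_i$ with $w(x_i)\ge\delta_i$. Consider the set of all these $x_i$ and their translates by the periods $2\ell_j$. Let $s_i$ be the distance from $x_i$ to the nearest other point of this set, so that $4r\le s_i\le C$. Put
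\[ \B_i:=\B(x_i,s_i),\qquad K_i:=\sup_{\B_i}|\nabla^2w|\le C . \]
The balls $\B_i$ have bounded overlap. Indeed, a point of $\B_i\cap\B_j$ is closer to both centers than they are to each other, so it sees them under an angle larger than $\pi/3$.

{\em Step 2:} Let $d=1$. For long $i$ we have $a_i\ge r\delta_i/2$. For short $i$, \eqref{eq:line} at $x_i$ gives $a_i\ge\frac12\delta_i\min\{r,(\delta_i/K_i)^{1/2}\}$. By Rolle's theorem, $w''$ has a zero in $\B_i$. So $K_i\le\int_{\B_i}|w'''|$, and $\sum K_i\le C$. H\"older's inequality yields
\[ \sum_i\delta_i^2\le Cr^{-2}\sum_ia_i^2+C\sum_{i\text{ short}}a_i^{4/3}K_i^{2/3}\le C\big(r^{-2}M^2+M^{4/3}\big). \]
With \eqref{eq:cs}, this proves the claim for $d=1$.

{\em Step 3:} Let $d=2$. For long $i$, there is a path in $\overline{\B(\xi_i,r)}$ from the center to the boundary on which $w>\delta_i/2$. Its projection onto one of the axes has length at least $r/2$. Applying \eqref{eq:line} on the lines perpendicular to that axis, we get $a_i\ge\kappa r\delta_i\min\{r,\delta_i^{1/2}\}$.

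For short $i$, let $e_i$ be the unit vector from $x_i$ towards its nearest neighbor. Put $g_i(t):=w(x_i+te_i)$ and $k_i:=\max_{[0,s_i]}|g_i''|\le K_i$. Then $g_i\ge\delta_i/2$ for $0\le t\le\min\{r,(\delta_i/k_i)^{1/2}\}$. The perpendicular segments of half length $r$ through these points lie in $\B_i\cap\B(\xi_i,3r)$. By \eqref{eq:line},
\[ a_i\ge\kappa\delta_i\min\{r,(\delta_i/k_i)^{1/2}\}\min\{r,(\delta_i/K_i)^{1/2}\}. \]
In both cases we conclude that
\[ \delta_i^2\le C\big(r^{-4}a_i^2+r^{-4/3}a_i^{4/3}+a_i(k_iK_i)^{1/2}\big), \]
where the last term is absent for long $i$. There are at most $Cr^{-2}$ indices, so
\[ \sum_i\delta_i^2\le C\Big(r^{-4}M^2+r^{-2}M^{4/3}+M\Big(\sum_{i\text{ short}}k_iK_i\Big)^{1/2}\Big). \]
By \eqref{eq:cs}, it remains to prove $\sum k_iK_i\le C$.

{\em Step 4:} We bound $k_i$. Let $b_i$ be the Gagliardo seminorm of $\nabla^3w$ in $H^{3/4}(\B_i)$. By bounded overlap, $\sum b_i^2\le C$. On the unit disc we have $H^{7/4}\subset L^\infty$, and by the fractional Poincar\'e inequality the top order seminorm controls the $H^{7/4}$-norm modulo affine functions. By scaling, $\nabla^2w$ differs on $\B_i$ from an affine function by at most $E_i:=Cs_i^{3/4}b_i$. Hence $|g_i''-l|\le E_i$ on $[0,s_i]$ for an affine function $l$.

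Both end points of the segment are local maxima of $w$. Thus $g_i''(0)\le0$, $g_i''(s_i)\le0$ and $\int_0^{s_i}g_i''=0$. It follows that $l(0),l(s_i)\le E_i$ and $|l(0)+l(s_i)|\le2E_i$, so that $|l|\le3E_i$ on $[0,s_i]$. Therefore
\begin{equation}\label{eq:k}
k_i\le Cs_i^{3/4}b_i .
\end{equation}

{\em Step 5:} We bound $K_i$. Fix a dyadic number $s\le C$, and let $\sum'$ run over the short indices with $s/2<s_i\le s$. There are at most $Cs^{-2}$ of them. On their balls, $|\nabla w|<C_1s$ for some constant $C_1$, since $\nabla w(x_i)=0$. Let $\Pi$ be the truncation at the levels $\pm C_1s$. Integrating over a period cell, we find
\[ \int_{\{|\partial_jw|<C_1s\}}|\nabla\partial_jw|^2=-\int\Pi(\partial_jw)\,\Delta\partial_jw\le Cs . \]
Thus $\sum'\int_{\B_i}|\nabla^2w|^2\le Cs$. As $\nabla^2w\in\Con^{0,1/2}$, we have $s^2K_i^2\le C\int_{\B_i}|\nabla^2w|^2+Cs^3$, and hence $\sum'K_i^2\le C/s$. By \eqref{eq:k} and the Cauchy--Schwarz inequality, $\sum'k_iK_i\le Cs^{1/4}$. This is summable over the dyadic numbers $s\le C$.
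\end{proof}

We can now prove the second main result.

\begin{thm}\label{t:rate}
Assume \eqref{eq:hyp}, let $0\le\ve\le1$ and $0\le\gamma\le\gamma_0$, and let $\theta$ be given by \eqref{eq:theta}. Then
\begin{equation}\label{eq:rate}
|V(\ve,\gamma)-V(0,0)|\le C\big(\ve+\gamma^\theta\big).
\end{equation}
Every solution $(y,f)$ of Problem~\ref{p:reg} satisfies $P_\gamma(y)\le C\gamma^\theta$ and $y\ge C_0-C\gamma^{2/(4+d)}$.
\end{thm}

\begin{proof}
By \eqref{eq:Veps}, we may assume $\gamma>0$.

{\em Step 1:} We bound the penalty. Let $\sigma\in\Sigma$ and $r=r_0(\sigma/T)^{1/4}$. By Lemmas~\ref{l:delay} and~\ref{l:reg}, Lemma~\ref{l:peaks} applies to $w=C_0-y(t)$ for $t\in W_\sigma$, with $M=\gamma[\mu(t)]_r$. By Lemma~\ref{l:mass}, the mean value of $M^2$ over $W_\sigma$ is at most $C(\gamma\sigma^{d/8-1})^2$. Jensen's inequality gives
\[ \int_{W_\sigma}p\dd t\le C\begin{cases}\gamma^{2/3}\sigma^{-11/24}+\gamma\sigma^{-1},&d=1,\\ \gamma^{1/2}\sigma^{-1/8}+\gamma^{2/3}\sigma^{-1/2}+\gamma\sigma^{-1},&d=2.\end{cases} \]
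Put $\tau:=\gamma^\theta$, so that $\gamma=\tau^{35/16}$ or $\gamma=\tau^{9/4}$, respectively. At $\sigma=\tau$, the terms above equal $\tau,\tau^{19/16}$ for $d=1$, and $\tau,\tau,\tau^{5/4}$ for $d=2$. So the sum over all $\sigma\in\Sigma$ with $\sigma\ge\tau$ is at most $C\tau$. The remaining intervals $W_\sigma$ lie in $(T-2\tau,T)$, and they contribute at most $C\tau$ by Lemma~\ref{l:delay}. Since $p=0$ on $[0,3t_0]$, we obtain $P_\gamma(y)\le C\gamma^\theta$.

{\em Step 2:} We bound the values. Use a solution for $(0,\gamma)$ as a competitor for $(0,\gamma/2)$. Since $P_{\gamma/2}=2P_\gamma$, Step 1 gives $V(0,\gamma/2)\le V(0,\gamma)+C\gamma^\theta$. We iterate, and recall from Theorem~\ref{t:conv} that $V(0,2^{-j}\gamma)\to V(0,0)$. Hence $V(0,0)\le V(0,\gamma)+C\gamma^\theta$. With \eqref{eq:Veps}, this proves \eqref{eq:rate}.

{\em Step 3:} We bound the violation by a volume argument as in \cite{HSW}. Suppose that $\delta:=\max(C_0-y)>0$ is attained at $(t,x)$. Then $t>3t_0$. By Lemma~\ref{l:reg}, $C_0-y(t-h,x)\ge\delta/2$ for $0\le h\le\kappa\delta^{8/(8-d)}$. In particular $t-h>3t_0$, so $\nabla^2y(t-h)$ is bounded. Thus $C_0-y(t-h)\ge\delta/4$ on a half ball of radius $\kappa\delta^{1/2}$. It follows that
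\[ \delta^{2+d/2+8/(8-d)}\le C\gamma P_\gamma(y)\le C\gamma^{1+\theta}. \]
The exponent on the left equals $(1+\theta)(4+d)/2$, which gives the claim.
\end{proof}

Problem~\ref{p:orig} is not convex, and we need an assumption to obtain a rate for the minimizers themselves.

\begin{thm}\label{t:controls}
In the setting of Theorem~\ref{t:rate}, suppose that there are a solution $(y^*,f^*)$ of Problem~\ref{p:orig} and $0<\omega<1$ such that
\begin{equation}\label{eq:qg}
J(w,g)\ge J(y^*,f^*)+\tfrac\omega2\|w-y^*\|^2\quad\text{for all feasible pairs $(w,g)$ of Problem~\ref{p:orig}.}
\end{equation}
Then every solution of Problem~\ref{p:reg} satisfies
\[ \|y-y^*\|_X+\|f-f^*\|\le C\big(\ve+\gamma^{\theta/2}\big). \]
The data $(\alpha,\tilde y)$ for which this hypothesis holds are dense in $(0,\infty)\times L^2(\Omega_T)$.
\end{thm}

\begin{proof}
Let $J^\flat$ be the cost functional with weight $\alpha/(1-\omega)$ and target $(\tilde y-\omega y^*)/(1-\omega)$. Then
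\begin{equation}\label{eq:flat}
J(w,g)-\tfrac\omega2\|w-y^*\|^2+P_\gamma(w)=(1-\omega)\big(J^\flat(w,g)+P_{(1-\omega)\gamma}(w)\big)+\text{const}.
\end{equation}
So \eqref{eq:qg} says that $(y^*,f^*)$ solves Problem~\ref{p:orig} for $J^\flat$. We may assume that $\gamma$ is small. We apply \eqref{eq:rate} to $J^\flat$ for a lower bound, and use $\Phi(y)\le\Phi(y^*)$ and \eqref{eq:eps} for an upper bound:
\[ V(0,0)-C\gamma^\theta+\tfrac\omega2\|y-y^*\|^2\le I_0(y)+P_\gamma(y)\le V(0,0)+C\ve\|y-y^*\|_X . \]
With \eqref{eq:eps}, this bounds both $\|y-y^*\|^2$ and $\Phi(y^*)-\Phi(y)$ by $C(\gamma^\theta+\ve\|y-y^*\|_X)$. By Lemma~\ref{l:growth}, the same bound holds for $\|y-y^*\|_X^2$. The estimate follows, since $f-f^*=F_0(y)-F_0(y^*)+\ve\Delta^2y$.

Conversely, let $y^*$ be optimal for arbitrary data $(\alpha,\tilde y)$. By \eqref{eq:flat}, condition \eqref{eq:qg} holds for the data $\big((1-\omega)\alpha,(1-\omega)\tilde y+\omega y^*\big)$. Letting $\omega\to0$ proves the density.
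\end{proof}

\section{Examples}\label{s:ex}

We show that \eqref{eq:rate} is sharp in each parameter. Let $\lambda,\beta>0$ be arbitrary, $\Omega=(0,\pi)^d$, and
\[ y_0(x):=1+\sum_{j=1}^d\big[(1-\cos x_j)+(1-\cos x_j)^2\big]. \]
Then $\Delta^2y_0(0)=5d$, and $y_0(x)\ge1+2|x|^2/\pi^2$ on $\Omega$. Since $y_0$ is smooth, periodic and positive, equation \eqref{eq:state} with $f=0$ has a unique smooth positive periodic solution for a short time; see, e.g., \cite{MM}. By uniqueness, it is even in each variable.

\subsection{The parameter $\gamma$}

\begin{thm}\label{t:sharp}
For every $\alpha>0$ there are $T>0$, $0<C_0<\min y_0$ and a smooth target $\tilde y$ such that $V(0,0)-V(0,\gamma)\ge\kappa\gamma^\theta$ for all small $\gamma>0$.
\end{thm}

\begin{proof}
{\em Step 1:} We choose the data. Let $\ve=0$. Among the even periodic functions, $y_0$ has an open $\Con^2$-neighborhood $\mathcal N$ whose members satisfy $w(x)\ge w(0)+|x|^2/\pi^2$ on $\Omega$. Let $\tilde y$ be the uncontrolled solution. We have $\tilde y_t(0,0)=-5d\lambda<0$. Choose $T_1$ such that $\tilde y(t)\in\mathcal N$, $\tilde y_t(t,0)<0$ and $\tilde y\ge3/4$ on $[0,T_1]$. Put $T_0:=T_1/2$ and $C_0:=\tilde y(T_0,0)<1$. Then $\tilde y$ respects the constraint exactly up to time $T_0$.

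For $T_0\le S\le T_1$, let $\V(S)$ be the minimal value of Problem~\ref{p:orig} with final time $S$. The proofs of Lemmas~\ref{l:barrier}, \ref{l:growth}, \ref{l:delay} and~\ref{l:reg} give constants, including $t_0$, which are uniform in $S$. We have $\V(T_0)=0$. Since the minimum is attained, $\V(S)>0$ for $S>T_0$. Restriction shows that $\V$ is nondecreasing, and the competitor \eqref{eq:delay} on $[0,S+h]$ shows that $\V(S+h)\le\V(S)+Ch$. So $\V$ is Lipschitz continuous.

{\em Step 2:} We continue optimal states without control. Let $(y,f)$ be optimal for the final time $S$, and extend $f$ by zero. Then $\|f\|^2\le2\V(S)/\alpha$, which is small for $S$ close to $T_0$. By Lemma~\ref{l:lin}(1) and the inverse function theorem at $\tilde y$, this control has a state $Y\ge C_0/2$ on $[0,T_1]$, with
\begin{equation}\label{eq:close}
\|Y-\tilde y\|_{X_{T_1}}^2\le\Lambda_1\V(S),
\end{equation}
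where $\Lambda_1$ is independent of $S$. By Lemma~\ref{l:lin}(2), $Y=y$ on $[0,S]$.

The function $F(Y^h)-F(Y)$ equals $F(y^h)-F(y)$ on $(0,S)$, equals $f(\cdot-h)$ on $(S,S+h)$, and vanishes afterwards. By Lemmas~\ref{l:delay} and~\ref{l:lin}(2), $\|Y^h-Y\|_{X_{T_1}}^2\le Ch$. So Lemma~\ref{l:reg} applies to $Y$ on $[0,T_1]$. In particular, $Y(S)$ is bounded in $H^{15/4}$. By \eqref{eq:close} and interpolation, $Y(S)\to\tilde y(T_0)$ in $\Con^2$ as $S\to T_0$.

Fix $T_2\in(T_0,T_1)$ such that all this holds, with $Y(S)\in\mathcal N$, for $S\le T_2$. Since $Y(S,0)\ge C_0$, Lemma~\ref{l:reg} gives, for small $\tau$,
\[ Y(t,x)\ge C_0+|x|^2/\pi^2-C\tau^{1-d/8}\qquad(S\le t\le S+\tau,\ x\in\Omega). \]
Because $(1-d/8)(2+d/2)=1/\theta$, the penalty of $Y$ on $(0,S+\tau)$ is at most $C\tau^{1+1/\theta}/\gamma$.

{\em Step 3:} We choose the final time. If $\V'\le\Lambda_1\V$ held almost everywhere in $(T_0,T_2)$, Gronwall's lemma would give $\V(T_2)=0$. So there is $T\in(T_0,T_2)$ at which $\V$ is differentiable with $\V'(T)>\Lambda_1\V(T)$. For this final time, use the competitor $Y$ with $S=T-\tau$. For small $\tau$, \eqref{eq:close} gives
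\[ V(0,\gamma)\le\V(T-\tau)+\Lambda_1\tau\V(T)+C\frac{\tau^{1+1/\theta}}\gamma\le V(0,0)-\kappa\tau+C\frac{\tau^{1+1/\theta}}\gamma . \]
The choice $\tau=(\kappa\gamma/2C)^\theta$ proves the claim.
\end{proof}

\subsection{The parameter $\ve$}

\begin{thm}\label{t:sharpeps}
Let $C_0=1/2$. There are $T,\alpha>0$ and a smooth target $\tilde y$ such that $V(0,0)-V(\ve,\gamma)\ge\kappa\ve$ for all small $\ve>0$ and all $\gamma\ge0$.
\end{thm}

\begin{proof}
Let $\tilde y$ solve \eqref{eq:state} with $\ve=1$ and $f=0$, and choose $T$ such that $\tilde y>C_0$ on $[0,T]$. Then $F_0(\tilde y)=-\Delta^2\tilde y\ne0$. Let $(y_\alpha,f_\alpha)$ solve Problem~\ref{p:orig}. Comparison with $\tilde y$ gives
\[ \|f_\alpha\|\le\|\Delta^2\tilde y\|,\qquad\|y_\alpha-\tilde y\|^2\le\alpha\|\Delta^2\tilde y\|^2 . \]
By Lemma~\ref{l:apriori}, $y_\alpha\rightharpoonup\tilde y$ in $X$ as $\alpha\to0$. Hence $f_\alpha\rightharpoonup-\Delta^2\tilde y$, and the bound on the norms makes this convergence strong. It follows that $(f_\alpha,\Delta^2y_\alpha)\to-\|\Delta^2\tilde y\|^2<0$. Fix $\alpha$ for which this scalar product is negative. By \eqref{eq:eps}, $V(\ve,\gamma)\le I_\ve(y_\alpha)\le V(0,0)-\kappa\ve$ for small $\ve$.
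\end{proof}

\end{document}
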